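\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\idim}{idim}

\begin{document}

\title[Image dimension of solution sets]{Unbounded image dimension of two-dimensional solution sets for set optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how large an image space must be in order to reproduce a solution set up to homeomorphism. The image dimension of a compact space is the least dimension of a space $Y$, ordered by any solid closed pointed convex cone, in which it can be realized in one of three ways: as the solution set of a cone-continuous, strictly quasi cone-convexlike vector problem on a compact set; as the $p$-minimal solution set of a set optimization problem under the assumptions of Chen and Han; or as the set of minimal points of a compact convex set. We construct a continuous, strictly cone-convex mapping from $[0,1]^4$ to the compact convex subsets of $\R^2$ whose $l$-minimal and $u$-minimal solution sets coincide, are two-dimensional, and have infinite image dimension. The underlying lower bound is sharp: for every $n\ge3$ we give $n$ strongly convex functions on $[0,1]^4$ whose efficient set is two-dimensional and has image dimension exactly $n$. In contrast, every dendrite has image dimension at most three.
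\end{abstract}

\maketitle

\section{Introduction}

The topology of solution sets is a classical subject in vector optimization. Peleg \cite{Peleg} proved that the efficient set of a closed convex subset of $\R^n$, when nonempty, is contractible, and Luc \cite{Luc85,Luc89} extended results of this type to general cones. Hamada et al.\ \cite{HHIKT} showed that the Pareto set of an unconstrained smooth strongly convex problem is a simplex, up to diffeomorphism, under a rank condition. Mizota et al.\ \cite{MHI} proved that it remains a continuous image of the simplex of weights when smoothness and the rank condition are dropped.

For set optimization problems, Han et al.\ \cite{HWH} and Han \cite{Han} obtained connectedness results, and Chen and Han \cite{CH} obtained contractibility under convexlikeness assumptions. The results of \cite{CH} are of two kinds. For the relations $l$ and $u$, a homotopy is built from nonlinear scalarizing functions, and a theorem on vector problems follows as a special case. For the relation $p$, the solution set is parametrized continuously by a base of the dual cone. This parametrization has convex fibres, and it exists for vector problems as well (Lemma \ref{param}). If the image space has dimension $n$, it uses only $n-1$ parameters.

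This raises two questions. Can the conclusion for $l$ and $u$ be improved to such a parametrization, perhaps with more parameters? Do these relations produce any finite-dimensional topological types that the finite-dimensional vector theory does not?

Several known reductions suggest that few dimensions should suffice. Ward \cite{Ward} described the efficient sets of convex problems through subproblems whose number of objectives is bounded in terms of the number of variables. Jahn \cite{Jahn} rewrote set optimization problems as vector problems in a function space. Eichfelder et al.\ \cite{EQR} showed that, for mappings with convex graph, the weak $l$-minimal solution set is a projection of the weak solution set of a finite-dimensional multiobjective problem. In the other direction, the only topological lower bound we know for arbitrary cones is the elementary one: a compact set of minimal points in $\R^n$ embeds in $\R^{n-1}$. For subsets of $\R^4$, it can never give more than $n\ge5$.

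In this paper, we show that no bound exists, already for two-dimensional subsets of $\R^4$. We construct a strictly cone-convex set optimization problem with four variables and values in the plane whose solution set is two-dimensional and is not the image of any finite-dimensional compact convex set under a continuous mapping with convex fibres. Consequently, it is not homeomorphic to any solution set covered by Theorem 5.2 or Theorem 6.1 of \cite{CH} with a finite-dimensional image space, whatever the feasible set and the cone. Nor is it homeomorphic to the set of minimal points of a finite-dimensional compact convex set. The example is a book whose spine splits open over the gaps of a Cantor set, so that the pages separate into two groups in many different ways. Winding numbers turn these splittings into hyperplanes in the space of weights, and Radon's theorem limits the partitions that hyperplanes can produce.

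Section 2 defines the image dimension and gives two parametrization lemmas. The lower bound is proved in Section 3, and the set optimization problem is constructed in Section 4. In Section 5, we show that the bound is attained by strongly convex vector problems, and that dendrites never need more than three dimensions.

\section{Preliminaries}

In what follows, $K$ is a nonempty compact subset of a normed space, $Y\ne\{0\}$ is a finite-dimensional normed space, and $C\subseteq Y$ is a closed pointed convex cone with a point $e\in\inte C$. We write $C^*$ for the dual cone. The set $B_e^*=\{\mu\in C^*:\mu(e)=1\}$ is compact and convex, of dimension $\dim Y-1$. For $M\subseteq Y$, put $\Min(M)=\{y\in M:(y-C)\cap M=\{y\}\}$. The dimension of a compact metric space is its topological dimension \cite{HW}. We use the terminology of \cite{CH}.

For nonempty $A,B\subseteq Y$, let $A_C=\bigcap_{a\in A}(a+C)$ and define
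\begin{align*}
A\le^l B&\iff B\subseteq A+C, & A\ll^l B&\iff B\subseteq A+\inte C,\\
A\le^u B&\iff A\subseteq B-C, & A\ll^u B&\iff A\subseteq B-\inte C,\\
A\le^p B&\iff A=B\text{ or }A_C\cap B\ne\emptyset, & A\ll^p B&\iff (A_C+\inte C)\cap B\ne\emptyset.
\end{align*}

\begin{definition}
Let $F:K\to2^Y$ have nonempty values and let $\star\in\{l,u,p\}$. The \emph{$\star$-minimal solution set} $E_\star(F,K)$ consists of all $x\in K$ such that $F(x')\le^\star F(x)$, $x'\in K$, implies $F(x)\le^\star F(x')$. Replacing $\le^\star$ by $\ll^\star$ gives the \emph{weak $\star$-minimal solution set} $W_\star(F,K)$.
\end{definition}

For a single-valued mapping $f$, the three choices of $\star$ give the efficient set $E(f,K)$ and the weakly efficient set $W(f,K)$.

\begin{definition}
The mapping $F$ is \emph{strictly $\star$-$C$-convexlike} if for all distinct $x_1,x_2\in K$ and all $t\in(0,1)$ some $x_3\in K$ satisfies
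\begin{equation}\label{cvl}
F(x_3)\ll^\star tF(x_1)+(1-t)F(x_2).
\end{equation}
It is \emph{strictly $\star$-$C$-convex} if $K$ is convex and $x_3=tx_1+(1-t)x_2$ always works. It is \emph{strictly quasi $\star$-$C$-convexlike} if for all distinct $x_1,x_2$ relation \eqref{cvl} holds for some $x_3\in K$ and some $t\in[0,1]$. We omit $\star$ for single-valued mappings.
\end{definition}

The mapping $F$ is \emph{$-C$-l.s.c.} if, whenever $V$ is a neighborhood of a point of $F(x)$, the set $F(x')$ meets $V+C$ for all $x'$ near $x$. A single-valued mapping with this property is called \emph{$C$-continuous}. A set $A$ is \emph{$-C$-convex} if $A-C$ is convex, and \emph{$-C$-compact} if each cover of $A$ by sets $V-C$ with $V$ open has a finite subcover. In the latter case every $\mu\in C^*$ is bounded above on $A$.

\begin{definition}\label{def:idim}
The \emph{image dimension} $\idim Z$ of a compact metric space $Z$ is the least value of $\dim Y$ for which, with some cone $C$ as above, $Z$ is homeomorphic to a set of one of the following types:
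\begin{itemize}
\item[(V)] $E(f,K)$ or $W(f,K)$, where $f:K\to Y$ is $C$-continuous and strictly quasi $C$-convexlike;
\item[(P)] $E_p(F,K)$ or $W_p(F,K)$, where $F:K\to2^Y$ is $-C$-l.s.c.\ and strictly $p$-$C$-convexlike, and its values are nonempty, $-C$-convex and $-C$-compact;
\item[(M)] $\Min(M)$, where $M\subseteq Y$ is nonempty, compact and convex.
\end{itemize}
If there is no such $Y$, we put $\idim Z=\infty$.
\end{definition}

\begin{remark}
Type (V) includes the problems of \cite[Theorem 6.1]{CH} with $\dim Y<\infty$, and type (P) consists of those of \cite[Theorems 5.1 and 5.2]{CH}. Type (M) involves no strictness. The compact set $K$ and the space containing it are arbitrary, and $C$ need not be polyhedral.
\end{remark}

In case (P), the continuous surjection in the next lemma is the one used in \cite[Section 5]{CH}, which builds on \cite{Han}. We give a full proof because we also need case (V) and the convexity of the fibres.

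\begin{lemma}\label{param}
In cases {\rm(V)} and {\rm(P)}, with $F=\{f\}$ in the first case, the minimal and weak minimal solution sets coincide. For each $\mu\in B_e^*$ the function $x\mapsto\sup\mu(F(x))$ has a unique minimizer $Q(\mu)$, and $Q$ is a continuous mapping of $B_e^*$ onto the solution set with convex fibres.
\end{lemma}

\begin{proof}
We may assume that $K$ has at least two points. Put $\sigma(x,\mu)=\sup\mu(F(x))$, which is convex in $\mu$. Let $(x_i,\mu_i)\to(x,\mu)$, $a\in F(x)$ and $\varepsilon>0$. For large $i$, the set $F(x_i)$ meets $a-\varepsilon e+\inte C$, so $\sigma(x_i,\mu_i)\ge\mu_i(a)-\varepsilon$. Thus $\sigma$ is lower semicontinuous, and $m(\mu)=\min_K\sigma(\cdot,\mu)$ exists.

The relation $A\le^pB$ implies $\sup\mu(A)\le\sup\mu(B)$, and $A\ll^pB$ implies the strict inequality. By \eqref{cvl}, the minimizer $Q(\mu)$ is therefore unique. It also follows that
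\[
Q(B_e^*)\subseteq E_p(F,K)\subseteq W_p(F,K)=\{x\in K:F(x)\cap(U+\inte C)=\emptyset\},
\]
where $U=\bigcup_{x\in K}F(x)_C$.

We have $m(\mu)=\inf\mu(U)$. This is clear in case (V), and the inequality $\le$ is clear in case (P). There, \eqref{cvl} gives $\inf\mu(U)\le t\sigma(x,\mu)+(1-t)\sigma(x',\mu)$ for $x\ne x'$, and we let $t\to1$. Hence $m$ is concave and upper semicontinuous. The graph of $Q$ is given by $\sigma(x,\mu)\le m(\mu)$, so it is closed and the fibres are convex. As $K$ is compact, $Q$ is continuous.

It remains to show that each $x\in W_p(F,K)$ is a value of $Q$. In case (P), the set $U$ is convex. Indeed, let $\beta_i\in F(x_i)_C$ for $i=1,2$, and let $t\in(0,1)$. Then $t\beta_1+(1-t)\beta_2\in F(x_3)_C$, where $x_3=x_1$ if $x_1=x_2$, and $x_3$ is given by \eqref{cvl} otherwise. Separating the disjoint convex sets $F(x)-C$ and $U+\inte C$, we get $\mu\in B_e^*$ with $\sigma(x,\mu)\le m(\mu)$. So $x=Q(\mu)$.

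In case (V), let $\mu_0$ maximize $m(\mu)-\mu(f(x))$ on $B_e^*$, and call the maximum $\kappa\le0$. For $\nu\in B_e^*$ and $t\in[0,1]$, put $\mu_t=(1-t)\mu_0+t\nu$ and $x_t=Q(\mu_t)$. Then
\[
\kappa\ge\mu_t(f(x_t)-f(x))\ge(1-t)\kappa+t\nu(f(x_t)-f(x)).
\]
So $\nu(f(x_t)-f(x))\le\kappa$ for $t>0$, and also for $t=0$ by lower semicontinuity. Since $\nu$ is arbitrary, $f(x)-f(x_0)+\kappa e\in C$. Weak efficiency of $x$ forces $\kappa=0$, that is, $x=Q(\mu_0)$.
\end{proof}

For type (M) we use an approximate version, in the spirit of the density argument of \cite{ABB,Peleg}.

\begin{lemma}\label{front}
Let $M\subseteq Y=\R^n$ be nonempty, compact and convex, and suppose that $E=\Min(M)$ is compact. For each $\varepsilon>0$ there are a compact convex set $D\subseteq B_e^*$, a continuous mapping $Q:D\to E$ with convex fibres, and a continuous mapping $\rho:E\to Q(D)$ with $|\rho(y)-y|<\varepsilon$ on $E$.
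\end{lemma}

\begin{proof}
Identify $Y^*$ with $\R^n$. Write $\inte C^*$ as an increasing union of nonempty compact convex sets $N_i$. Choose $\varepsilon_i>0$ with $N_i'=N_i+2\varepsilon_i(M-M)\subseteq\inte C^*$. For $y\in E$, let $\rho_i(y)$ be the unique minimizer over $y'\in M$ of
\[
\max_{\mu\in N_i}\langle\mu,y'-y\rangle+\varepsilon_i|y'-y|^2.
\]
Then $\rho_i$ is continuous, and comparison with $y'=y$ gives $\langle\mu,\rho_i(y)-y\rangle\le0$ for $\mu\in N_i$. If $y_i\to y$ in $E$ and $\rho_i(y_i)\to y'$ along a subsequence, it follows that $y'\in y-C$, so $y'=y$. Hence $\rho_i$ tends uniformly to the identity, and we take $\rho=\rho_i$ with $i$ large.

By the optimality condition, each $\rho(y)$ minimizes on $M$ a linear functional from $N_i'$, and hence one from the compact set $N=\{\nu/\langle\nu,e\rangle:\nu\in N_i'\}$. Let $D\subseteq\inte C^*$ be a compact convex neighborhood of $N$ in the hyperplane $\langle\cdot,e\rangle=1$. For $\eta>0$ and $\mu\in D$, let $Q(\mu)$ minimize $\langle\mu,\cdot\rangle+\eta|\cdot|^2$ on $M$. The mapping $Q$ is continuous, and $Q(\mu)=y'$ exactly when $y'$ minimizes the linear functional $\mu+2\eta y'$ on $M$. So the fibres are convex.

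For small $\eta$ we have $D+2\eta M\subseteq\inte C^*$, whence $Q(D)\subseteq E$. If $y'=\rho(y)$ minimizes $\nu\in N$, put $\mu=(1+2\eta\langle y',e\rangle)\nu-2\eta y'$. For small $\eta$, uniformly in $y$, the coefficient of $\nu$ is positive and $\mu\in D$. Then $Q(\mu)=y'$.
\end{proof}

We write $\ind(\gamma,w)$ for the winding number of a loop $\gamma$ in $\mathbb C$ about $w$. The following facts are standard. In (ii), the domain of $g$ is convex or homotopy equivalent to a circle linking $\Lambda^{-1}(0)$. For (iii), see \cite[Chapter VIII]{Nadler}.

\begin{lemma}\label{std}
\begin{itemize}
\item[(i)] A continuous function $g$ from a locally path connected space to $\mathbb C\setminus\{0\}$ has a continuous logarithm if $\ind(g\circ\gamma,0)=0$ for all loops $\gamma$.
\item[(ii)] Let $G\subseteq\R^d$ be open and convex, let $\Lambda:\R^d\to\mathbb C$ be an affine surjection, and let $g:G\setminus\Lambda^{-1}(0)\to\mathbb C\setminus\{0\}$ be continuous. There is an integer $c$ with $\ind(g\circ\gamma,0)=c\ind(\Lambda\circ\gamma,0)$ for all loops $\gamma$ in $G\setminus\Lambda^{-1}(0)$.
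\item[(iii)] If a continuous mapping from a compact segment to a metric space has connected fibres, its image is an arc or a point.
\end{itemize}
\end{lemma}

\section{A lower bound for the image dimension}

In this section, we define the book and bound the image dimension of its compact subsets from below.

Let $\Gamma\subseteq[0,1]$ be the middle-thirds Cantor set. Fix sets $A_\ell\subseteq\{1,\dots,\ell\}$, $\ell\ge1$, such that every nonempty finite set of positive integers occurs infinitely often. Give each gap of $\Gamma$ of length $3^{-\ell}$ the \emph{label} $A_\ell$. Then the gaps with any given nonempty label accumulate at every point of $\Gamma$.

Let $h(s)=(s-a)^2(b-s)^2$ on each gap $(a,b)$, and $h=0$ on $\Gamma$. For $j\ge0$, let $h_j=h$ on the gaps whose label contains $j$, and $h_j=0$ elsewhere. In particular, $h_0=0$. Put $v_j=(\cos8^{-j},\sin8^{-j})$. We write points of $\R^4$ as $(s,y,z)$ with $z\in\R^2$.

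\begin{definition}
For $j\ge0$ and $r>0$, the $j$th \emph{page} of height $r$ is
\[
P_j(r)=\{(s,h_j(s),tv_j):0\le s\le1,\ 0\le t\le r\}.
\]
The \emph{book} $\cB$ is the union of all pages and the set $\{(s,y,0):0\le s\le1,\ 0\le y\le h(s)\}$. The \emph{membrane} over a gap $J$ is $\{(s,y,0):s\in J,\ 0<y<h(s)\}$, and it carries the label of $J$.
\end{definition}

Thus the pages listed in the label are attached along the upper edge of a membrane, and the others along its lower edge.

For a nonempty finite set $A$ of positive integers, define $\zeta_A:\cB\to\mathbb C$ by
\[
\zeta_A(s,y,z)=\begin{cases}
s+\ii(y+|z|)&\text{if $z=tv_j$ with $t>0$ and $j\in A$},\\
s+\ii(y-|z|)&\text{otherwise},
\end{cases}
\]
and write $\zeta_j=\zeta_{\{j\}}$. This function is continuous, because each $v_j$ is isolated among the vectors $v_i$. Directly from the definition,
\begin{equation}\label{single}
\zeta_A^{-1}(s+\ii y)=\{(s,y,0)\}
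\end{equation}
if $s\in\Gamma$ and $y=0$, and also if $(s,y,0)$ lies in a membrane with label $A$.

Let $\Gamma_0=\Gamma\cap[2/9,1/3]$ and $k\ge2$. We say that a subset of $\cB$ \emph{carries $k$ pages} if it contains loops $\gamma_1,\dots,\gamma_{k-1}$ such that, for $1\le i,j<k$, the loop $\zeta_i\circ\gamma_j$ misses $\Gamma_0$ and
\begin{equation}\label{loops}
\ind(\zeta_i\circ\gamma_j,s)=\begin{cases}1,&i=j,\\0,&i\ne j,\end{cases}\qquad s\in\Gamma_0.
\end{equation}

\begin{lemma}\label{pages}
For every $r>0$, the set $P_0(r)\cup\dots\cup P_{k-1}(r)$ carries $k$ pages.
\end{lemma}

\begin{proof}
Let $\gamma_j$ follow the edge $t=r$ of $P_0(r)$ from $s=0$ to $s=1$ and return along the edge $t=r$ of $P_j(r)$. Join these edges inside the slices $s=1$ and $s=0$. For $s\in\Gamma_0$, the loop $\zeta_i\circ\gamma_j$ meets the vertical line through $s$ twice. It crosses to the right at $s-\ii r$. It crosses back at $s+\ii r$ if $i=j$, and at $s-\ii r$ otherwise.
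\end{proof}

The next proposition is the main step. Its proof ends with the usual argument that bounds the Vapnik--Chervonenkis dimension of half-spaces by Radon's theorem.

\begin{proposition}\label{key}
Let $D$ be a compact convex set of finite dimension $d$, and let $Q:D\to\cB$ be continuous with convex fibres. If $Q(D)$ carries $k\ge2$ pages, then $d\ge k$.
\end{proposition}

\begin{proof}
We regard $D$ as a subset of $\R^d$ with nonempty interior. The fibres over the uncountably many points $(s,0,0)$, $s\in\Gamma_0$, are disjoint. So we can choose $x_0=(s_0,0,0)$ with $s_0\in\Gamma_0$ such that $D_0=Q^{-1}(x_0)$ has empty interior. Put $\Omega=(\inte D)\setminus D_0$. Below, $A$ ranges over the nonempty subsets of $\{1,\dots,k-1\}$. By \eqref{single}, we may define
\[
\beta_A(\gamma)=\ind(\zeta_A\circ Q\circ\gamma,s_0)
\]
for loops $\gamma$ in $\Omega$. We write $\beta_j=\beta_{\{j\}}$.

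\smallskip
\emph{Step 1. We have $\beta_A=\sum_{j\in A}\beta_j$, and $\beta_1,\dots,\beta_{k-1}$ are linearly independent over $\R$.}

On the parts $s\ge s_0$ and $s\le s_0$ of $\cB\setminus\{x_0\}$, the function $\zeta_A-s_0$ has continuous arguments $\theta_A^+\in[-\pi/2,\pi/2]$ and $\theta_A^-\in[-3\pi/2,-\pi/2]$, respectively. The common points of the two parts are $(s_0,0,tv_i)$ with $t>0$. At such a point, $\theta_A^+-\theta_A^-$ equals $2\pi$ if $i\in A$, and $0$ otherwise. Hence the two functions $\theta_A^\pm-\sum_{j\in A}\theta_{\{j\}}^\pm$ agree there. Together they form a continuous argument of $(\zeta_A-s_0)/\prod_{j\in A}(\zeta_j-s_0)$, which proves the first claim.

Since the $\beta_j$ take integer values, it suffices to consider a relation $\sum n_j\beta_j=0$ with integers $n_j$. Put $g=\prod(\zeta_j-s_0)^{n_j}$. Then $g\circ Q$ has winding number zero along every loop in $\Omega$. The same holds in $D\setminus D_0$, since a loop can be shrunk slightly towards an interior point of $D$. By Lemma \ref{std}(i), $g\circ Q$ has a continuous logarithm on $D\setminus D_0$. This logarithm is constant on the fibres of $Q$, which are connected. The mapping $Q:D\setminus D_0\to Q(D)\setminus\{x_0\}$ is closed, so the logarithm descends to a continuous logarithm of $g$ on $Q(D)\setminus\{x_0\}$. Now \eqref{loops} gives $n_j=\ind(g\circ\gamma_j,0)=0$.

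In particular, every $\beta_A$ is nonzero, and therefore $d\ge2$.

\smallskip
\emph{Step 2. For each $A$ there are an affine surjection $\Lambda_A:\R^d\to\mathbb C$ and an integer $c_A\ne0$ such that $S_A=\Lambda_A^{-1}(0)$ satisfies $\emptyset\ne S_A\cap\inte D\subseteq D_0$, and}
\begin{equation}\label{link}
\beta_A(\gamma)=c_A\ind(\Lambda_A\circ\gamma,0)\quad\text{for all loops $\gamma$ in $\Omega$.}
\end{equation}

Let $L$ be a line through two rational points of $\R^d$. By Lemma \ref{std}(iii), $Q(L\cap D)$ is empty, a point or an arc. It therefore meets each membrane in a relatively closed, nowhere dense set. By Baire's theorem, each membrane contains a point whose fibre misses all these lines. Every convex set of dimension at least $d-1$ meets one of them, so this fibre is empty or has dimension at most $d-2$.

Choose such points $x_m=(s_m,y_m,0)\to x_0$ in membranes with label $A$. There are $\mu_m\in D$ and linear mappings $L_m:\R^d\to\R^2=\mathbb C$ with orthonormal rows such that $\Lambda^{m}(\mu)=L_m(\mu-\mu_m)$ vanishes on $Q^{-1}(x_m)$. After passing to a subsequence, $\Lambda^m$ converges to an affine surjection $\Lambda_A$. By \eqref{single} and Lemma \ref{std}(ii), there are integers $c^m$ with
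\[
\ind(\zeta_A\circ Q\circ\gamma,s_m+\ii y_m)=c^m\ind(\Lambda^m\circ\gamma,0)
\]
for all loops $\gamma$ in $\inte D$ on which $\Lambda^m$ does not vanish. For each fixed loop $\gamma$ in $\Omega\setminus S_A$, stability of winding numbers gives
\[
\beta_A(\gamma)=c^m\ind(\Lambda_A\circ\gamma,0)\quad\text{for all large }m.
\]

Some loop in the open set $\Omega$ has $\beta_A\ne0$, and we can perturb it to miss $S_A$, which has codimension two. Hence $c^m$ is eventually a constant $c_A\ne0$. Moreover, $\Lambda_A$ winds nontrivially along this loop, so $S_A$ meets the convex set $\inte D$. Thus \eqref{link} holds for loops in $\Omega\setminus S_A$. If $S_A$ met $\Omega$, a small circle linking $S_A$ would be contractible in $\Omega$ and would give $c_A=0$. So $S_A\cap\Omega=\emptyset$, and Step 2 is proved.

\smallskip
\emph{Step 3. We have $d\ge k$.}

The convex set $D_0$ has empty interior, so it lies in a hyperplane $H$. By Step 2, $H$ meets $\inte D$, and each $S_A$ is a hyperplane of $H$. The two components of $(\inte D)\setminus H$ are convex subsets of $\Omega$. Choose points $a^-$ and $a^+$, one in each. The set $G=\Omega\cap H$ is nonempty, since otherwise all loops in $\Omega$ would be contractible. Fix $p_0\in G$. For $p\in G$, let $\omega_p$ be the closed polygon in $\Omega$ with consecutive vertices $a^-,p,a^+,p_0$.

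Every loop in $\Omega$ is homotopic in $\Omega$ to a polygon that crosses $H$ transversally. The part between two consecutive crossings can be replaced by two segments through $a^+$ or $a^-$. So every loop is homologous in $\Omega$ to an integer combination of the loops $\omega_p$. By Step 1, the functions $p\mapsto\beta_j(\omega_p)$ are linearly independent on $G$. Hence there are $p_1,\dots,p_{k-1}\in G$ for which the matrix $(\beta_j(\omega_{p_i}))$ is invertible. By Step 1 again, the vectors
\[
u_A=\bigl(\beta_A(\omega_{p_1}),\dots,\beta_A(\omega_{p_{k-1}})\bigr)=\sum_{j\in A}u_{\{j\}}
\]
are nonzero, and no two of them are proportional.

The mapping $\Lambda_A$ sends $H$ onto a line through $0$, and it sends $a^\pm$ to opposite sides of that line. So $\ind(\Lambda_A\circ\omega_p,0)$ is zero if $p$ and $p_0$ lie on the same side of $S_A$ in $H$. Otherwise it is $\pm1$, with a sign independent of $p$. By \eqref{link}, $u_A$ is a multiple of the indicator vector of
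\[
I(A)=\{i:S_A\text{ separates }p_i\text{ from }p_0\text{ in }H\}.
\]
Therefore $A\mapsto I(A)$ is an injection of the family of nonempty subsets of $\{1,\dots,k-1\}$ into itself, and so a bijection. This means that every partition of $p_0,\dots,p_{k-1}$ into two nonempty parts is strictly separated by a hyperplane of $H$. By Radon's theorem, any $d+1$ or more points of $H$ can be split into two parts with intersecting convex hulls. Hence $k\le d$.
\end{proof}

\begin{theorem}\label{lower}
Let $k\ge2$ and $r>0$. If $Z$ is compact and $P_0(r)\cup\dots\cup P_{k-1}(r)\subseteq Z\subseteq\cB$, then $\dim Z=2$ and $\idim Z\ge k+1$.
\end{theorem}

\begin{proof}
The set $Z$ contains a disc and is a countable union of compact sets that embed in the plane. So $\dim Z=2$ by the sum theorem \cite{HW}. Let $\gamma_j$ be the loops from Lemma \ref{pages}, and let $\psi$ be a homeomorphism from a set of type (V), (P) or (M) onto $Z$.

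In the first two cases, take $Q$ from Lemma \ref{param}. Proposition \ref{key}, applied to $\psi\circ Q$, gives $\dim Y-1\ge k$.

In case (M), take $D$, $Q$ and $\rho$ from Lemma \ref{front}. As $\varepsilon\to0$, the loops $\psi\circ\rho\circ\psi^{-1}\circ\gamma_j$ converge uniformly to $\gamma_j$. The functions $\zeta_i$ are uniformly continuous on $Z$, and $\Gamma_0$ is compact. So for small $\varepsilon$ these loops show that $\psi(Q(D))$ carries $k$ pages. Proposition \ref{key} again gives $\dim Y-1\ge k$.
\end{proof}

\section{Image dimension of $l$-minimal and $u$-minimal solution sets}

In this section, we construct a set optimization problem whose solution set lies in the book and contains a piece of every page. Here $K=[0,1]^4$.

On a gap of length $\ell\le1/3$ we have $0\le h\le\ell^4$, $|h'|\le\ell^3$ and $|h''|\le2\ell^2$, and both $h$ and $h'$ vanish at the endpoints. Consequently, each $h_j$ is continuously differentiable, $h_j'$ is $1$-Lipschitz, and
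\begin{equation}\label{hbound}
|h_j'|\le1,\qquad 0\le h_j\le h\le1/81,\qquad h_j\le81^{-j}.
\end{equation}

We add an index $\infty$, with $h_\infty=0$ and $v_\infty=(1,0)$. For finite $j$, put
\[
\delta_j=\tfrac18\Bigl(1-\max_{i\ne j}\langle v_i,v_j\rangle\Bigr),\qquad
\Delta_j=\{p\in\R^2:|p|\le1,\ \langle p,v_j\rangle\ge1-\delta_j\},
\]
where the maximum includes $i=\infty$. Then $0<\delta_j<1/8$. If $p\in\Delta_j$ and $i\ne j$, then $|p-v_j|^2\le2\delta_j\le|v_i-v_j|^2/8$. So the caps $\Delta_j$ are pairwise disjoint. Let
\[
\Pi=\{p\in\R^2:|p|\le1,\ \langle p,v_j\rangle\le1-\delta_j\text{ for all finite }j\},
\]
and let $\sigma_\Pi(z)=\max_{p\in\Pi}\langle p,z\rangle$. For $j\in\{0,1,\dots,\infty\}$ and $x=(s,y,z)\in K$, define
\[
\varphi_j(x)=|y-h_j(s)|+s^2+\tfrac12y^2+\sigma_\Pi(z)-\langle v_j,z\rangle+\tfrac12|z|^2.
\]
Both functions $\pm(y-h_j(s))+s^2/2$ are convex. Hence $\varphi_j(x)-|x|^2/2$ is convex, and $\varphi_j$ is strongly convex. It is also Lipschitz. For a probability vector $\lambda$ on $\{0,1,\dots,\infty\}$ and $a\in\R$, let $x(\lambda,a)$ be the unique minimizer on $K$ of
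\[
\Phi_{\lambda,a}(x)=\sum_j\lambda_j\varphi_j(x)-as.
\]
The next lemma rests on the majority principle for weighted medians.

\begin{lemma}\label{mins}
\begin{itemize}
\item[(i)] $x(\lambda,a)\in\cB$ for all $\lambda$ and $a$.
\item[(ii)] Let $j$ be finite. Put $j'=0$ if $j\ge1$, and $j'=1$ if $j=0$. Every point $(s,h_j(s),tv_j)$ with $0\le s\le1$ and $0<t\le\delta_j/2$ equals $x(\lambda,a)$ for some $a\in[-1,3]$ and some $\lambda$ supported on $\{j,j'\}$ with $\lambda_0\ge\delta_j/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $x(\lambda,a)=(s,y,z)$ and $p=\sum\lambda_jv_j$. The variable $z$ enters only through $\sigma_\Pi(z)-\langle p,z\rangle+|z|^2/2$. A point $z$ minimizes this function on $\R^2$ exactly when $p-z$ belongs to $\Pi$ and maximizes $\langle\cdot,z\rangle$ there.

If $p\in\Pi$, this gives $z=0$. Since $\Phi_{\lambda,a}$ is strictly increasing in $y$ for $y\ge h(s)$, we also have $y\le h(s)$, as required.

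If $p\notin\Pi$, then $t=\langle p,v_j\rangle-1+\delta_j>0$ for some finite $j$. The point $p-tv_j$ lies on the chord bounding $\Delta_j$. It lies in no other cap, so it belongs to $\Pi$ and maximizes $\langle\cdot,v_j\rangle$ there. As $tv_j\in[0,1]^2$, we get $z=tv_j$. Next,
\[
1-\delta_j<\langle p,v_j\rangle\le1-8\delta_j(1-\lambda_j)
\]
yields $\lambda_j>7/8$. At $y=h_j(s)$, the one-sided derivatives in $y$ of $\sum_{i\ne j}\lambda_i|y-h_i(s)|+y^2/2$ have absolute value at most $1/8+1/81<\lambda_j$. The term $\lambda_j|y-h_j(s)|$ therefore forces $y=h_j(s)$, and the minimizer lies in the $j$th page.

(ii) Put $\lambda_{j'}=(\delta_j-t)/(1-\langle v_j,v_{j'}\rangle)$ and $\lambda_j=1-\lambda_{j'}$. The denominator lies in $[8\delta_j,1]$, so $\delta_j/2\le\lambda_{j'}\le1/8$. In particular, $\lambda_0\ge\delta_j/2$. We have $\langle p,v_j\rangle=1-\delta_j+t$, so part (i) gives $x(\lambda,a)=(s(a),h_j(s(a)),tv_j)$ for all $a$. By uniqueness and compactness, $s(a)$ is continuous. By \eqref{hbound}, $\Phi_{\lambda,-1}$ is nondecreasing in $s$ and $\Phi_{\lambda,3}$ is nonincreasing in $s$. Hence $s(-1)=0$ and $s(3)=1$, and every intermediate value is attained.
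\end{proof}

We now encode all the functions $\varphi_j$ in the support function of one planar set. This reverses the passage from sets to support functions in \cite{Jahn}.

\begin{theorem}\label{main}
Let $K=[0,1]^4$, $Y=\R^2$ and $C=\R^2_+$. There is a Hausdorff continuous mapping $F:K\to2^Y$ with nonempty compact convex values, both strictly $l$-$C$-convex and strictly $u$-$C$-convex, such that
\[
E_l(F,K)=W_l(F,K)=E_u(F,K)=W_u(F,K)=:Z
\]
is compact, $\dim Z=2$ and $\idim Z=\infty$. Moreover, $Z$ is not the image of a finite-dimensional compact convex set under a continuous mapping with convex fibres.
\end{theorem}

\begin{proof}
Choose a smooth function $b:\R\to[0,1]$ with $b(1)=1$ and support in $(3/4,5/4)$. For finite $j\ge0$, put $\tau_j=2^{-j-2}$ and $b_j(\tau)=b(\tau/\tau_j)+b((1-\tau)/\tau_j)$. These functions take values in $[0,1]$ and have disjoint supports, and $b_j(\tau_j)=b_j(1-\tau_j)=1$. For $\tau\in[0,1]$, define
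\[
g(x,\tau)=\varphi_\infty(x)+\sum_{0\le j<\infty}b_j(\tau)\bigl(\varphi_j(x)-\varphi_\infty(x)\bigr)-(8\tau-3)s.
\]
Each $g(\cdot,\tau)$ has the form $\Phi_{\lambda,a}$, so it is strictly convex. By \eqref{hbound}, $\max_K|\varphi_j-\varphi_\infty|=O(8^{-j})$, while the first two derivatives of $b_j$ are $O(4^j)$. So $g$ and its partial derivatives $g_\tau$ and $g_{\tau\tau}$ are continuous on $K\times[0,1]$.

Take $R\ge\max|g_{\tau\tau}|$, and put $g^\pm=g\pm(R\tau^2+R')$ with a constant $R'$. Then $g^+$ is convex in $\tau$ and $g^-$ is concave in $\tau$. Let
\[
c^\pm=\bigl(g^\pm+(1-\tau)g^\pm_\tau,\ g^\pm-\tau g^\pm_\tau\bigr),
\]
and choose $R'$ so large that $c^+\in C$ and $c^-\in-C$ everywhere. Define
\[
F(x)=\conv\{c^+(x,\tau),\,c^-(x,\tau):0\le\tau\le1\}.
\]
This mapping is Hausdorff continuous and has compact convex values. With $\mu_\tau=(\tau,1-\tau)$, we have
\[
\langle\mu_{\tau'},c^\pm(x,\tau)\rangle=g^\pm(x,\tau)+(\tau'-\tau)g^\pm_\tau(x,\tau).
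\]
The right side is a tangent line of $g^\pm(x,\cdot)$. Together with the choice of $R'$, this gives
\begin{equation}\label{supp}
\max\mu_\tau(F(x))=g^+(x,\tau),\qquad\min\mu_\tau(F(x))=g^-(x,\tau).
\end{equation}

For compact convex sets $A,B\subseteq\R^2$, separation shows that $A\le^uB$ exactly when $\max\mu_\tau(A)\le\max\mu_\tau(B)$ for all $\tau\in[0,1]$. By compactness, $A\ll^uB$ exactly when all these inequalities are strict. The same holds for $l$, with minima in place of maxima. Maxima and minima respect convex combinations of sets, so \eqref{supp} shows that $F$ is strictly $l$- and $u$-$C$-convex. It also shows that, for $\star\in\{l,u\}$,
\begin{align*}
F(x')\le^\star F(x)&\iff g(x',\tau)\le g(x,\tau)\text{ for all }\tau,\\
F(x')\ll^\star F(x)&\iff g(x',\tau)<g(x,\tau)\text{ for all }\tau.
\end{align*}

For a Borel probability measure $\pi$ on $[0,1]$, the function $\int g(\cdot,\tau)\,d\pi(\tau)$ has the form $\Phi_{\lambda,a}$. Let $Z$ be the set of minimizers of all these functions. By their uniqueness, $Z\subseteq E_\star(F,K)\subseteq W_\star(F,K)$. Conversely, let $x\in W_\star(F,K)$. Consider the continuous functions on $[0,1]$ that are strictly larger than $g(x',\cdot)-g(x,\cdot)$ for some $x'\in K$. They form an open convex set that misses $0$ and is stable under adding nonnegative functions. Separation gives a probability measure $\pi$ with $\int(g(x',\tau)-g(x,\tau))\,d\pi(\tau)\ge0$ for all $x'$, so $x\in Z$. Thus all four solution sets equal $Z$. This set is compact, since strict domination is an open condition.

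By Lemma \ref{mins}(i), $Z\subseteq\cB$. Let $\lambda$ be supported on finitely many finite indices. Placing the masses $\lambda_j$ at the points $\tau_j$ gives $\Phi_{\lambda,a}$ with some $a\le-1$. Placing them at the points $1-\tau_j$ gives some $a\ge3$. Mixtures of these two measures give every $a\in[-1,3]$. By Lemma \ref{mins}(ii) and closedness, $Z$ contains $P_j(\delta_j/2)$ for every finite $j$. So Theorem \ref{lower}, Lemma \ref{pages} and Proposition \ref{key} apply for every $k\ge2$, which proves the remaining claims.
\end{proof}

\begin{remark}
The mapping $F$ satisfies the assumptions of Theorems 3.1 and 4.1 of \cite{CH}, so $Z$ is contractible. Theorem \ref{main} shows that these two results cannot be improved to a finite-dimensional parametrization with convex fibres, even for a convex feasible set, a strictly convex objective and planar values. For the relation $p$, by contrast, Lemmas \ref{param} and \ref{std}(iii) show that a solution set of type (P) with $Y=\R^2$ is an arc or a point.
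\end{remark}

\begin{remark}
The lower bound concerns the three types in Definition \ref{def:idim}. We make no claim about solution sets in the decision space for vector problems that are only convex or quasiconvex, or about projections of solution sets. In particular, there is no conflict with \cite{EQR}.
\end{remark}

\section{An application to vector optimization problems}

In this section, we show that the bound $k+1$ in Theorem \ref{lower} is attained for every $k\ge2$. We then turn to one-dimensional sets.

\begin{theorem}\label{sharp}
Let $n\ge3$, $K=[0,1]^4$ and $C=\R^n_+$. There is a mapping $f:K\to\R^n$ with strongly convex Lipschitz components such that $E(f,K)=W(f,K)$ has dimension $2$ and image dimension exactly $n$.
\end{theorem}

\begin{proof}
Put $k=n-1$ and $\delta=\min_{j<k}\delta_j$. Define
\[
f_j(x)=\varphi_j(x)+s\quad(0\le j<k),\qquad f_k(x)=\varphi_0(x)+s-\frac{8s}{\delta}.
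\]
This problem is of type (V), so $Z=E(f,K)$ has image dimension at most $n$. By Lemma \ref{param}, $Z=W(f,K)$ is compact and consists of the minimizers of $\sum_{j=0}^k\mu_jf_j$, where $\mu$ is a probability vector. This sum equals $\Phi_{\lambda,a}$ with
\[
\lambda_0=\mu_0+\mu_k,\qquad\lambda_j=\mu_j\quad(0<j<k),\qquad a=\frac{8\mu_k}{\delta}-1.
\]
Hence $Z\subseteq\cB$ by Lemma \ref{mins}(i). Every pair $(\lambda,a)$ with $\lambda$ supported on $\{0,\dots,k-1\}$, $\lambda_0\ge\delta/2$ and $a\in[-1,3]$ arises in this way, because then $\mu_k=\delta(a+1)/8\in[0,\lambda_0]$. By Lemma \ref{mins}(ii), $Z$ contains $P_j(\delta/2)$ for $0\le j<k$. Theorem \ref{lower} gives $\dim Z=2$ and $\idim Z\ge n$.
\end{proof}

\begin{remark}
By the Menger--N\"obeling theorem \cite{HW}, every two-dimensional compact metric space embeds in $\R^5$. Theorem \ref{sharp} shows that there is no analogue for the image dimension. For each $n\ge3$, Theorems 5.2 and 6.1 of \cite{CH} cover a two-dimensional topological type with $\dim Y=n$ that they do not cover with $\dim Y<n$.
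\end{remark}

A \emph{dendrite} is a compact, connected, locally connected metric space that contains no simple closed curve. The next proof represents a dendrite by noncrossing chords of a disc, as is done for real trees in \cite{LGP}.

\begin{theorem}\label{dend}
Every dendrite is homeomorphic to $\Min(M)$ for a compact convex set $M\subseteq\R^3$ ordered by the Lorentz cone. In particular, its image dimension is at most $3$.
\end{theorem}

\begin{proof}
Let $T$ be a dendrite with more than one point. By \cite{Bing}, it admits a geodesic metric $d$, and so it is a compact real tree. By \cite[Corollary 1.2]{Duq}, it is the quotient of an interval under the pseudometric
\[
\chi(\alpha)+\chi(\alpha')-2\min_{[\alpha,\alpha']}\chi\qquad(\alpha\le\alpha'),
\]
where $\chi\ge0$ is continuous and vanishes at the left endpoint. Appending a linear descent to zero does not change the tree. So we may take the interval to be $[0,2\pi]$, with $\chi(0)=\chi(2\pi)=0$. Let $q$ be the quotient mapping and $o=q(0)$. Write $t\preceq x$ if $t$ lies on the arc $[o,x]$.

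For $t\ne o$, the set $I_t=\{\alpha:t\preceq q(\alpha)\}$ is a component of $\{\chi\ge d(o,t)\}$. Write $I_t=[\alpha_t-r_t,\alpha_t+r_t]\subseteq(0,2\pi)$, and put
\[
\ell_t(p)=\langle p,(\cos\alpha_t,\sin\alpha_t)\rangle-\cos r_t.
\]
In the closed unit disc $\mathbb D$, the set $\{\ell_t\ge0\}$ is the convex hull of the circular arc with angles in $I_t$. These sets are disjoint for incomparable points $t$. If $t\prec t'$, then $I_{t'}\subseteq\inte I_t$, so $\ell_{t'}(p)\ge0$ implies $\ell_t(p)>0$ for $p\in\mathbb D$.

Thus $\{t\ne o:\ell_t(p)\ge0\}$ is a chain for each $p\in\mathbb D$. Let $x_p$ be its supremum, or $o$ if it is empty. Then $\ell_t(p)>0$ for $o\prec t\prec x_p$, and $\ell_t(p)<0$ for $t\notin[o,x_p]$. Every point of $T$ has the form $x_p$, since $x_p=q(\alpha)$ for $p=(\cos\alpha,\sin\alpha)$.

Choose a dense sequence $(t_i)$ in $T$, and let $\nu=\sum_{i\ge1}2^{-i}\nu_i$, where $\nu_i$ is length measure on $[o,t_i]$. The $\nu$-measure of a nondegenerate arc is positive and at most its length. Let $Y$ be the three-dimensional space of affine functions on $\R^2$, and let $C$ consist of those that are nonnegative on $\mathbb D$. This is the Lorentz cone, and for $e=1$ the set $B_e^*$ consists of the evaluations at points of $\mathbb D$. Define $f:T\to Y$ by
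\[
f(x)=-\int_{[o,x]}\ell_t\,d\nu(t).
\]
The integrand is bounded, and it is measurable because the endpoints of $I_t$ are monotone along $[o,x]$. So $f$ is Lipschitz, and
\[
f(x)(p)-f(x_p)(p)=\int_{[x,x_p]}|\ell_t(p)|\,d\nu(t)>0\qquad(x\ne x_p).
\]
Hence $f$ is an embedding, and evaluation at $p$ has the unique minimizer $f(x_p)$ on $M=\conv f(T)$. This gives $f(T)\subseteq\Min(M)$. Conversely, every point of $\Min(M)$ minimizes some functional in $B_e^*$ by separation. So $\Min(M)=f(T)$.
\end{proof}

\begin{remark}
The solution sets in Theorems \ref{main} and \ref{sharp} are contractible by \cite{CH}. They are also locally connected, being continuous images of compact metrizable convex sets of weights. A one-dimensional compact metric space with these two properties is a dendrite, since it would retract onto any simple closed curve it contained \cite[Chapter VI]{HW}. By Theorem \ref{dend}, two is therefore the least dimension in which contractible, locally connected solution sets can have unbounded image dimension.
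\end{remark}

\end{document}
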